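\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\operatorname{E}}

\title{Symmetry Breaking without Shattering:\\ Short Proofs for Ruling Sets in the \textsc{Congest} Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{$\beta$-ruling set} of a graph is an independent set that has a member within $\beta$ hops of each node. Pai, Pandurangan, Pemmaraju, Riaz, and Robinson (DISC 2017) showed that, for every constant $\varepsilon>0$, a 2-ruling set of an $n$-node graph of maximum degree $\Delta$ can be found in the \textsc{Congest} model in $O(\log\Delta\cdot(\log n)^{1/2+\varepsilon}+\log n/\log\log n)$ rounds with high probability (whp). We give a simpler proof of this theorem, and short proofs of the other three headline results of that paper.
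\begin{itemize}
\item \emph{Time Complexity:} If nodes know $n$ and $\Delta$, as in the original theorem, then a 2-ruling set can be found in $O(L\log\Delta+\log n/\log L)$ rounds whp, for any integer $2\le L\le n$. This lowers the exponent $1/2+\varepsilon$ to $\varepsilon$. The algorithm samples a dominating set and runs the random greedy algorithm on it once. The analysis rests on two elementary union bounds. The same calculation gives 3-ruling sets in $O(\log n/\log\log n)$ rounds whp.
\item \emph{Message Complexity:} We give a direct proof that the message-efficient 2-ruling set algorithm of Pai et al.\ uses $O(n\log^2 n)$ messages and $O(\Delta\log n)$ rounds whp. We also shorten the proof that a maximal independent set requires $\Omega(n^2)$ messages when nodes do not initially know their neighbors and the error probability is a constant below $1/2$.
\end{itemize}
\end{abstract}

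\section{Introduction}
\label{sec:intro}

The standard example of local symmetry breaking is the computation of a \emph{maximal independent set (MIS)}. The algorithms of Luby \cite{Luby} and of Alon, Babai, and Itai \cite{ABI} solve it with small messages in $O(\log n)$ rounds whp.\footnote{Here ``whp'' means with probability at least $1-n^{-a}$, where the constant $a\ge1$ can be chosen freely and affects only hidden constants. We write $\log$ for the base-2 logarithm.} One way to go faster is to ask for less. A \emph{$\beta$-ruling set} is an independent set $I$ such that each node has distance at most $\beta$ from $I$; the case $\beta=1$ is the MIS problem.

Pai, Pandurangan, Pemmaraju, Riaz, and Robinson \cite{PPPRR} showed that this relaxation pays off in the \textsc{Congest} model. Their main theorem on time complexity \cite[Section~2.1]{PPPRR} states that, for every constant $\varepsilon>0$, a 2-ruling set can be computed whp in
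\begin{equation}
\label{eq:old}
O\left(\log\Delta\cdot(\log n)^{1/2+\varepsilon}+\frac{\log n}{\varepsilon\log\log n}\right)
\end{equation}
rounds. Their proof is a shattering argument: sampling takes care of most nodes, and the ``bad'' nodes that it misses are handled by a second algorithm with a second analysis. The purpose of this paper is to show that \emph{the theorem can be proved with no bad nodes at all}. Our results come in two groups, whose proofs are independent of each other and use no external results.

\medskip\noindent
\textbf{1.} \emph{Time complexity} (Section~\ref{sec:time}). Assuming, as in \cite{PPPRR}, that nodes know $n$ and $\Delta$, we compute a 2-ruling set in $O(L\log\Delta+\log n/\log L)$ rounds whp, for any integer $2\le L\le n$. The single choice $L=\lceil\sqrt{\log n}\,\rceil$ gives \eqref{eq:old} for every $\varepsilon$ and every $\Delta$. Other choices give $o(\log n)$ rounds whenever $\Delta=n^{o(1)}$. We also recover the $O(\log n/\log\log n)$-round bound of \cite{PPPRR} for 3-ruling sets.

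\medskip\noindent
\textbf{2.} \emph{Message complexity} (Sections~\ref{sec:msg} and~\ref{sec:lower}). We show that the message-efficient algorithm of \cite{PPPRR}, which takes $O(\Delta\log n)$ rounds whp, sends $O(n\log\Delta)$ messages in expectation and $O(n\log\Delta\log n)=O(n\log^2n)$ messages whp. We then reprove the $\Omega(n^2)$ message lower bound for MIS in the $KT_0$ model, for any constant error probability below $1/2$.

\medskip\noindent
We do not revisit the secondary results of \cite{PPPRR}: the 5-ruling set algorithm, the $O(n^{1.5}\log n)$-message algorithm, and the $\Omega(n)$ lower bound.

\subsection{Distributed Computing Model}

We use the synchronous \textsc{Congest} model \cite{Peleg}. The network is a graph $G=(V,E)$ whose $n$ nodes have distinct $O(\log n)$-bit \texttt{ID}s and private random bits. In one round a node may send $O(\log n)$ bits over each incident edge. Initially a node sees its edges only as numbered ports and does not know where they lead (the $KT_0$ assumption). We write $N(v)$ for the set of neighbors of $v$, and $d(v)=|N(v)|$.

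We assume $n\ge4$ and let $\Delta$, with $2\le\Delta\le n$, be an upper bound on the degrees. In Section~\ref{sec:time} nodes know $n$ and $\Delta$, and the proofs there only need $n$ to be an upper bound on $|V|$. In Section~\ref{sec:msg} nodes know neither. These are the knowledge assumptions of \cite{PPPRR}.

\subsection{Related Work}

Both ingredients of our time-efficient algorithm are known. The first is sampling at increasing rates while discarding the neighbors of sampled nodes. This is the \textsc{Sparsify} procedure of Kothapalli and Pemmaraju \cite{KP} and Bisht et al.~\cite{BKP}, and our division into scales and iterations follows Pai et al.~\cite{PPPRR}. The second is that a fixed path is increasing in a random order with only factorially small probability. This fact is standard in the study of the random greedy MIS algorithm; see Nguyen and Onak \cite{NO}.

The closest analysis is that of Blelloch, Fineman, and Shun \cite{BFS}. They pair a degree-reduction lemma with a bound on increasing paths within a batch, and our Lemmas~\ref{lem:degree} and~\ref{lem:path} are versions of these two steps. Since they compute an MIS, their batches are solved one after another, so the number of batches multiplies the path length. (Sharper and considerably longer analyses of that process appear in \cite{FN,MS}.) For a 2-ruling set the two quantities add. Our contribution is to observe that, at a suitable sampling rate, these steps already prove \eqref{eq:old}.

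Faster \textsc{Congest} algorithms have appeared since \cite{PPPRR}, and our aim is not to compete with them. Following Ghaffari \cite{Gha19}, Ghaffari and Portmann \cite{GP} compute an MIS in $O(\log\Delta\sqrt{\log\log n})+2^{O(\sqrt{\log\log n})}$ rounds whp. This also implies \eqref{eq:old}, but it requires network decomposition together with the shattering framework of \cite{BEPS,Gha16}, whose independence arguments are delicate \cite{GHMN}. For graphs of arboricity $O(\log\log n)$, Baumecker et al.~\cite{BLMU} compute 2-ruling sets in $O(\log\log n)$ rounds whp.

On the message side, the algorithm of Section~\ref{sec:msg} and the case distinction in its analysis come from \cite{PPPRR}, and the estimate in Lemma~\ref{lem:win} goes back to Luby \cite{Luby}. The lower bound uses the classical edge-crossing technique (see, e.g., \cite{AGPV}), applied to complete bipartite graphs as in \cite{PPPRR}.

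\subsection{Technical Overview}

\subsubsection{Time Bounds}

Suppose that the current degrees are at most $D$, and that we try to halve them by $L$ iterations of sampling at rate $\lambda/D$. Two quantities matter. A node keeps a high degree with probability at most $e^{-\lambda L/2}$, and one iteration samples at most $n\lambda^k$ paths with $k$ edges in expectation.

In \cite{PPPRR} the sample is processed greedily by \texttt{ID}, so any long path may cause delay, and $\lambda$ is set to $(\log n)^{-\varepsilon}<1$. The first quantity is then only $e^{-\Theta(\sqrt{\log n})}$, so bad nodes can remain. They call for a greedy 2-ruling set computation in every scale and an independence argument for nodes three hops apart. That argument needs $\Delta\le2^{\sqrt{\log n}}$, and Luby's algorithm is invoked for larger $\Delta$.

If the sample is processed in \emph{random} order, only increasing paths cause delay, and the second quantity drops to $n\lambda^k/k!$. For $k=\Theta(\log n/\log\log n)$ we can now afford $\lambda=\Theta(\sqrt{\log n})$. With $L\approx\sqrt{\log n}$ the first quantity becomes polynomially small. The bad sets, their algorithm and its analysis, the restriction on $\Delta$, and the appeal to Luby's theorem all disappear. The sample may well have large components, but this does no harm.

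\subsubsection{Message Bounds}

The analysis in \cite{PPPRR} applies Bernstein's inequality to the broadcasts around each node in each phase and then amortizes over overlapping neighborhoods. We work with expectations instead, and charge messages to two events that happen at most once per node: becoming decided and becoming covered. The resulting bound holds from any state of the algorithm, so the standard device of applying Markov's inequality repeatedly gives the tail bound. For the lower bound we cross two edges inside a single complete bipartite graph. This avoids the disconnected instance and the reduction to anonymous networks used in \cite{PPPRR}.

\section{Time-Efficient Ruling Set Algorithms}
\label{sec:time}

This section proves the main theorem and derives the bound for 3-ruling sets. Throughout, $c\ge4$ is an integer constant that controls the failure probability.

\subsection{The 2-ruling Set Algorithm}

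Algorithm~\ref{alg:sample} builds a dominating set $M$. It runs in $T\le n$ \emph{scales} of $L$ \emph{iterations} each, and every scale is meant to divide the degrees by $f\ge2$. An iteration takes one round, in which the marked nodes notify their neighbors. Algorithm~\ref{alg:two} calls this procedure with $f=2$ and then computes an MIS of $G[M]$ greedily. Each pass through its \textbf{while}-loop takes $O(1)$ rounds.

\begin{algorithm}[ht]
\caption{\textsc{Sample}$(G,f,L)$}
\label{alg:sample}
$S\leftarrow V$; \ $M\leftarrow\emptyset$; \ $T\leftarrow\lfloor\log_f\Delta\rfloor+1$; \ $\lambda\leftarrow cf\ln n/L$\;
\For{scale $t=0,1,\dots,T-1$}{
  \For{iteration $i=1,\dots,L$}{
    Each node of $S$ is marked independently with probability $p_t=\min\{1,\lambda/\Delta_t\}$, where $\Delta_t=\Delta/f^t$\;
    The marked nodes join $M$; they and their neighbors leave $S$\;
  }
}
The nodes left in $S$ join $M$\;
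\Return $M$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{2-RulingSet}$(G,L)$}
\label{alg:two}
Each node draws an independent uniform \emph{rank} from $\{1,\dots,n^c\}$\;
$M\leftarrow\textsc{Sample}(G,2,L)$; \ $U\leftarrow M$; \ $I\leftarrow\emptyset$\;
\While{$U\neq\emptyset$}{
  Each node of $U$ with smaller rank than all its neighbors in $U$ joins $I$ (ties are broken by \texttt{ID})\;
  These nodes and their neighbors leave $U$\;
}
\Return $I$\;
\end{algorithm}

We first show that whp no node is left behind with a high degree.

\begin{lemma}
\label{lem:degree}
With probability at least $1-n^{2-c}$, for every $0\le t\le T$ the graph $G[S]$ has maximum degree at most $\Delta_t=\Delta/f^t$ once $t$ scales are complete.
\end{lemma}
\begin{proof}
This is clear for $t=0$. Suppose that $v$ ends scale $t$ in $S$ with more than $\Delta_{t+1}$ neighbors in $S$. Since $S$ only shrinks, $v$ began each of the $L$ iterations of the scale with more than $\Delta_{t+1}$ neighbors in $S$, and none of them was marked. This is impossible if $p_t=1$, and otherwise has probability at most
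\[
(1-p_t)^{L\Delta_{t+1}}\le e^{-\lambda L/f}=n^{-c}.
\]
Now take a union bound over the nodes and the scales.
\end{proof}

Call a path \emph{increasing} if the ranks strictly increase along it.

\begin{lemma}
\label{lem:path}
For every $k\ge1$, the probability that $G[M]$ contains an increasing path with $k$ edges is at most $n^{2-c}+TL\cdot n\lambda^k/k!$.
\end{lemma}
\begin{proof}
Fix an iteration of scale $t$, and condition on any history up to its start in which $G[S]$ has maximum degree at most $\Delta_t$. Then $G[S]$ has at most $n\Delta_t^k$ paths $(v_0,\dots,v_k)$. Each is fully marked with probability at most $p_t^k$ and, independently, is increasing with probability at most $1/k!$. So this iteration marks an increasing path with $k$ edges with probability at most $n\lambda^k/k!$.

If the conclusion of Lemma~\ref{lem:degree} holds, the nodes left in $S$ at the end are isolated in $G[M]$, because $\Delta_T<1$ and they have no marked neighbor. Nodes marked in different iterations are never adjacent. Hence any path with $k$ edges in $G[M]$ is marked in a single iteration, and a union bound over the $TL$ iterations finishes the proof.
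\end{proof}

\begin{theorem}
\label{thm:time}
Suppose that nodes know $n$ and $\Delta$. For every integer $2\le L\le n$, Algorithm \textsc{2-RulingSet} outputs a 2-ruling set, and whp it takes
\[
O\left(L\log\Delta+\frac{\log n}{\log L}\right)
\]
rounds in the \textsc{Congest} model.
\end{theorem}
\begin{proof}
Every node is within one hop of $M$, and $I$ is an MIS of $G[M]$. So $I$ is a 2-ruling set. The call to \textsc{Sample} takes $TL=O(L\log\Delta)$ rounds. It remains to show that whp the \textbf{while}-loop ends within $k=\lceil6c\ln n/\ln L\rceil$ passes.

The ranks are distinct with probability at least $1-n^{2-c}$. In that case, a node that is still in $U$ after $j\ge1$ passes has a neighbor of smaller rank that was still in $U$ after $j-1$ passes. So if $U\ne\emptyset$ after $k$ passes, then $G[M]$ contains an increasing path with $k$ edges. Since $\lambda=2c\ln n/L$ and $\ln L\le\sqrt L$,
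\[
\frac{\lambda^k}{k!}\le\left(\frac{e\lambda}{k}\right)^k\le\left(\frac{\ln L}{L}\right)^k\le L^{-k/2}\le n^{-3c}.
\]
By Lemma~\ref{lem:path}, the loop needs more than $k$ passes with probability at most $2n^{2-c}+n^{3-3c}\le n^{3-c}$.
\end{proof}

For $0<\varepsilon\le1$, the choice $L=\lceil(\log n)^\varepsilon\rceil$ gives
\[
O\left(\log\Delta\cdot(\log n)^{\varepsilon}+\frac{\log n}{\varepsilon\log\log n}\right)
\]
rounds. The case $\varepsilon=1/2$ of this bound implies every case of \eqref{eq:old}. If $\Delta=n^{o(1)}$, then $L=1+\lceil\sqrt{\log n/\log\Delta}\,\rceil$ gives $o(\log n)$ rounds.

\subsection{The 3-ruling Set Algorithm}

As in \cite{PPPRR}, we spend one more hop to reduce the degrees first. With $L=1$, \textsc{Sample} is essentially \textsc{Sparsify} \cite{KP,BKP}, and its degree guarantee follows by counting stars in place of paths.

\begin{corollary}
If nodes know $n$ and $\Delta$, a 3-ruling set can be computed in $O(\log n/\log\log n)$ rounds whp in the \textsc{Congest} model.
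\end{corollary}
\begin{proof}
Compute $M=\textsc{Sample}(G,\log n,1)$. This takes $T=O(\log n/\log\log n)$ rounds, and here $\lambda=c\log n\ln n$. Put $k=\lceil2e\lambda\rceil=O(\log^2n)$. A graph of maximum degree at most $\Delta_t$ contains at most $n\Delta_t^k/k!$ stars with $k$ leaves, and an iteration of scale $t$ fully marks a given star with probability at most $p_t^k$. As in Lemma~\ref{lem:path}, $G[M]$ therefore has a node of degree at least $k$ with probability at most
\[
n^{2-c}+Tn\lambda^k/k!\le n^{2-c}+n^22^{-k}\le2n^{2-c}.
\]
Now apply Theorem~\ref{thm:time} to $G[M]$, with degree bound $\min\{k,n\}$ and $L=\lceil\sqrt{\log n}\,\rceil$. This takes $O(\log n/\log\log n)$ rounds whp. Since $M$ dominates $G$, a 2-ruling set of $G[M]$ is a 3-ruling set of $G$.
\end{proof}

\section{A Message-Efficient Algorithm for 2-Ruling Sets}
\label{sec:msg}

In this section the algorithm is that of Pai et al.~\cite[Section~3.1]{PPPRR}, and only the analysis changes.

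\subsection{The Algorithm}

The algorithm grows a set $I$. A node is \emph{covered} if it is in $I$ or has a neighbor in $I$. Isolated nodes join $I$ at once, and we ignore them below. All other nodes start \emph{undecided}, and the phase in Algorithm~\ref{alg:msg} is repeated as long as some node is undecided. A decided node initiates no messages, but it still records when it becomes covered and answers queries.

\begin{algorithm}[ht]
\caption{One phase of the message-efficient algorithm}
\label{alg:msg}
Each undecided node $v$ is \emph{marked} independently with probability $1/(2d(v))$\;
A marked node $v$ asks $q(v)=\lceil4\log d(v)\rceil$ independent uniformly random neighbors whether they are covered. If one is, $v$ becomes decided. Otherwise $v$ is a \emph{candidate} in this phase\;
Each candidate sends its degree to all its neighbors\;
A candidate with no candidate neighbor of equal or larger degree joins $I$ and notifies its neighbors. It and its neighbors are now covered and decided\;
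\end{algorithm}

Adjacent nodes cannot join $I$ in the same phase, and a neighbor of $I$ is never marked again. Every decided node is covered or has a covered neighbor. Hence $I$ is a 2-ruling set once all nodes are decided.

\subsection{Analysis of the Algorithm}

Given the state at the start of a phase, whether a node becomes a candidate depends only on its own random choices. So these events are independent across nodes.

\begin{lemma}
\label{lem:win}
Fix the state at the start of a phase. Condition on $v$ being a candidate and on some given (possibly empty) set of other nodes containing no candidate. Then $v$ joins $I$ with probability at least $1/2$. In particular, a marked node becomes decided in that phase with probability at least $1/2$.
\end{lemma}
\begin{proof}
At most $d(v)$ neighbors of $v$ have degree at least $d(v)$. Under the conditioning, each of them is a candidate with probability at most $1/(2d(v))$, so a union bound gives the first claim. The second follows because a marked node that is not a candidate becomes decided.
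\end{proof}

Assign a \emph{cost} of $q(v)$ each time $v$ is marked, and a further $d(v)$ each time it is a candidate. The number of messages is at most twice the total cost.

\begin{lemma}
\label{lem:cost}
From any state at the start of a phase, the expected cost of the rest of the execution is at most $B:=2\sum_v(q(v)+1)+6n=O(n\log\Delta)$.
\end{lemma}
\begin{proof}
Consider one phase and fix the state at its start. We split its cost into two parts.

The first part consists of all queries, and of the candidacies of nodes with at least half their neighbors covered. If such a node $v$ is marked, it becomes a candidate with probability at most $2^{-q(v)}\le1/d(v)$. By Lemma~\ref{lem:win}, the expectation of this part is at most
\begin{equation}
\label{eq:first}
\sum_v(q(v)+1)\Pr(v\text{ is marked})\le2\sum_v(q(v)+1)\Pr(v\text{ becomes decided}).
\end{equation}

Any other candidacy costs at most twice the candidate's number of uncovered neighbors. So the second part is at most $2\sum_{w\text{ uncovered}}K_w$, where $K_w$ is the number of candidates in $N(w)$. Let $x_w=\sum_{v\in N(w)}1/(2d(v))$. Order $N(w)$ arbitrarily, and condition on a particular node $v$ being its first candidate. Then $K_w$ has expectation at most $1+x_w$, and by Lemma~\ref{lem:win} node $v$ joins $I$, covering $w$, with probability at least $1/2$. Thus, for uncovered $w$,
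\begin{equation}
\label{eq:second}
\E[K_w]\le(1+x_w)\Pr(K_w\ge1)\le2(1+x_w)\Pr(w\text{ becomes covered}).
\end{equation}

Take expectations in \eqref{eq:first} and \eqref{eq:second} and sum over the phases. A node becomes decided at most once and becomes covered at most once. The expected cost is therefore at most $2\sum_v(q(v)+1)+4\sum_w(1+x_w)$. This is at most $B$, because $\sum_wx_w\le n/2$.
\end{proof}

\begin{theorem}
Without knowledge of $n$ or $\Delta$, the algorithm computes a 2-ruling set. Whp it takes $O(\Delta\log n)$ rounds and sends $O(n\log\Delta\log n)=O(n\log^2n)$ messages. The expected number of messages is $O(n\log\Delta)$.
\end{theorem}
\begin{proof}
A phase takes $O(1)$ rounds and, by Lemma~\ref{lem:win}, decides each undecided node with probability at least $1/(4\Delta)$. A union bound over the nodes gives the round complexity. Lemma~\ref{lem:cost} gives the expected number of messages.

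For the tail bound, reveal the random choices phase by phase, and node by node within a phase. The choices of $v$ determine its cost in that phase. This cost is at most $q(v)+d(v)\le5d(v)\le B$, and its expectation is at most $5/2$. So after any revealed history, the expected cost still to come is at most $5n/2+B\le2B$. When the total first exceeds $5jB$, for an integer $j\ge0$, it is at most $(5j+1)B$. By Markov's inequality, it goes on to exceed $5(j+1)B$ with conditional probability at most $1/2$. Hence the total exceeds $5jB$ with probability at most $2^{-j}$, and we take $j=\Theta(\log n)$.
\end{proof}

\section{A Message Complexity Lower Bound}
\label{sec:lower}

In the same model, an MIS cannot be computed with so few messages.

\begin{theorem}
Let $n\ge6$ and $0\le\epsilon<1/2$. Suppose that a $KT_0$ algorithm, which may know $n$, outputs an MIS with probability at least $1-\epsilon$ on every connected $n$-node network. Then on some such network it sends at least $(\frac12-\epsilon)\lfloor n^2/4\rfloor$ messages in expectation, and hence also in the worst case.
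\end{theorem}
\begin{proof}
Let $H$ be the complete bipartite graph with sides of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with fixed \texttt{ID}s and ports. It has $m=\lfloor n^2/4\rfloor$ edges. Let $\mu$ be the expected number of messages sent on $H$. Choose a uniformly random pair of disjoint edges $uv$ and $u'v'$, named so that $u$ and $u'$ lie on the same side. Replace them by $uu'$ and $vv'$, reusing the same four ports. The resulting network $H'$ is connected, since each side contains a node whose edges are untouched.

Run the algorithm on $H$ and on $H'$ with the same random bits. The runs are identical unless the run on $H$ uses one of the two chosen edges. Each chosen edge is uniformly distributed and independent of that run, so this has probability at most $2\mu/m$. The only maximal independent sets of $H$ are its two sides, and neither is independent in $H'$. So identical runs cannot both be correct, and $1\le2\mu/m+2\epsilon$.
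\end{proof}

\section{Conclusion}

Processing the sample in random order allows a sampling rate high enough that whp no node is left behind with a high degree. This reduces the 2-ruling set theorem of \cite{PPPRR} to two short lemmas. When $\Delta=n^{\Omega(1)}$, however, Theorem~\ref{thm:time} gives only $O(\log n)$ rounds. Is there an equally elementary proof of an $o(\log n)$ bound for 2-ruling sets on all graphs? Can the $\log n/\log\log n$ term be lowered without returning to shattering and network decomposition?

\begin{thebibliography}{99}

\bibitem{ABI}
N.~Alon, L.~Babai, and A.~Itai.
A fast and simple randomized parallel algorithm for the maximal independent set problem.
\emph{J. Algorithms}, 7(4):567--583, 1986.

\bibitem{AGPV}
B.~Awerbuch, O.~Goldreich, D.~Peleg, and R.~Vainish.
A trade-off between information and communication in broadcast protocols.
\emph{J. ACM}, 37(2):238--256, 1990.

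\bibitem{BEPS}
L.~Barenboim, M.~Elkin, S.~Pettie, and J.~Schneider.
The locality of distributed symmetry breaking.
\emph{J. ACM}, 63(3), 2016.

\bibitem{BLMU}
M.~Baumecker, R.~Latypov, Y.~Maus, and J.~Uitto.
Near-optimal distributed 2-ruling sets on graphs with low arboricity.
arXiv:2606.11974, 2026.

\bibitem{BKP}
T.~Bisht, K.~Kothapalli, and S.~V. Pemmaraju.
Brief announcement: Super-fast $t$-ruling sets.
In \emph{PODC}, 2014.

\bibitem{BFS}
G.~E. Blelloch, J.~T. Fineman, and J.~Shun.
Greedy sequential maximal independent set and matching are parallel on average.
In \emph{SPAA}, 2012. arXiv:1202.3205.

\bibitem{FN}
M.~Fischer and A.~Noever.
Tight analysis of parallel randomized greedy MIS.
In \emph{SODA}, 2018. arXiv:1707.05124.

\bibitem{Gha16}
M.~Ghaffari.
An improved distributed algorithm for maximal independent set.
In \emph{SODA}, 2016.

\bibitem{Gha19}
M.~Ghaffari.
Distributed maximal independent set using small messages.
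In \emph{SODA}, 2019.

\bibitem{GHMN}
M.~Ghaffari, M.~M. Halld\'orsson, Y.~Maus, and A.~Nolin.
Robust shattering arguments.
arXiv:2606.27847, 2026.

\bibitem{GP}
M.~Ghaffari and J.~Portmann.
Improved network decompositions using small messages with applications on MIS, neighborhood covers, and beyond.
In \emph{DISC}, 2019. arXiv:1908.03500.

\bibitem{KP}
K.~Kothapalli and S.~V. Pemmaraju.
Super-fast 3-ruling sets.
In \emph{FSTTCS}, 2012.

\bibitem{Luby}
M.~Luby.
A simple parallel algorithm for the maximal independent set problem.
\emph{SIAM J. Comput.}, 15(4):1036--1053, 1986.

\bibitem{MS}
S.~Mitrovi\'c and W.-H. Sheu.
Tight query depth of recursive randomized greedy MIS.
arXiv:2611.29854, 2026.

\bibitem{NO}
H.~N. Nguyen and K.~Onak.
Constant-time approximation algorithms via local improvements.
In \emph{FOCS}, 2008.

\bibitem{PPPRR}
S.~Pai, G.~Pandurangan, S.~V. Pemmaraju, T.~Riaz, and P.~Robinson.
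Symmetry breaking in the \textsc{Congest} model: Time- and message-efficient algorithms for ruling sets.
In \emph{DISC}, LIPIcs 91, 38:1--38:16, 2017. Section numbers refer to arXiv:1705.07861.

\bibitem{Peleg}
D.~Peleg.
\emph{Distributed Computing: A Locality-Sensitive Approach}.
SIAM, 2000.

\end{thebibliography}

\end{document}
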